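# A UNIFORM BOUND FOR THE LINEARIZATION OF A POLYNOMIAL TRANSFORMATION OF AN AFFINE VARIETY IN CHARACTERISTIC ZERO

Claude

*Autonomous unpublished manuscript*

Let a polynomial transformation act on an irreducible affine variety in characteristic zero. It is shown that if the iterates of a polynomial function span a finite dimensional space, then its dimension is bounded in terms of the number of variables and the degrees of the data alone. The transformation need not be triangular or invertible, and the other functions need not be linearizable. This bounds the linearization of the quadratic transformation in any linearizable baric algebra of characteristic zero. It also shows that the locally finite automorphisms of such a variety form a closed set. The bound is not explicit.

## 1. INTRODUCTION

Holgate[13] showed that the transformation $x\to x^2$ of a genetic algebra becomes linear on a larger space of finite dimension. Abraham[1] found the greatest dimension which this construction requires. Singh[21] lowered that limit when certain multiplication constants vanish, and he also defined linearization for an arbitrary baric algebra. His definition makes sense for any morphism $f:X\to X$ of an affine variety. To a regular function $y$ attach the cyclic space

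$$L(y)=\operatorname{span}\{y_0,y_1,y_2,\dots\},\qquad y_k=y\circ f^k .$$

Then $f$ is *linearizable*, or *locally finite*, if $L(x_i)$ is finite dimensional for every coordinate $x_i$. For a baric algebra of dimension $n+1$, $X=\mathbb A^n$ is the set of elements of unit weight and $f$ is squaring.

The bounds of Abraham and Singh come from the triangular form of $f$. Without that form,

(a) Furter[9] proved that a plane automorphism is locally finite exactly when $\deg f^2\le\deg f$,

(b) Furter and Maubach[11] bounded the order of a linear relation among the iterates on $\mathbb A^n$ in terms of $\sup_k\deg f^k$,

(c) Furter and Kraft[10] proved that the locally finite automorphisms form a weakly closed set, and a closed set for $\mathbb A^2$.

It is not evident that the degree of $f$ should give any bound. For rational transformations it does not. Let $p(x)=\prod_{j=0}^{N-1}(1-2^jx)$ and

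$$f(x,z)=\Big(2x,\ z\,\frac{1-2^Nx}{1-x}\Big). \qquad\ldots(1)$$

This map is quadratic, but $z\circ f^k=z\,p(2^kx)/p(x)$, so that $\dim L(z)=N+1$. Related examples are studied by Cantat, Déserti and Xie[6]. We prove that polynomial transformations behave differently.

*Theorem 1*—For all $n,d\ge1$ there is an integer $C(n,d)$ with the following property. Over an algebraically closed field of characteristic zero, let $X\subset\mathbb A^n$ be an irreducible variety which is the zero set of polynomials of degree $\le d$. Let $f:X\to X$ and $y\in\mathcal O(X)$ be given by polynomials of degree $\le d$. Then

$$\dim L(y)<\infty\quad\Longrightarrow\quad\dim L(y)\le C(n,d).$$

Section 2 reduces the theorem to a statement about families. In section 3 we show that bounding the poles along valuations of a fixed period leaves only a finite dimensional space of functions. In section 4 these valuations are moved into one polyhedron, which is the same throughout the family. Section 5 concludes by semicontinuity.

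The use of valuations at infinity follows Favre and Jonsson[8]. The division into cases in section 3 resembles the treatment of finite birational groups by Prokhorov and Shramov[19]. The flow in section 4 is a one-parameter form of that of Thuillier[22].

## 2. LINEARIZATION OF A POLYNOMIAL TRANSFORMATION

The data are defined over a finitely generated field, so we work over $\mathbb C$.

### 2.1. *Valuations and Completions*

A *valuation* $w$ is a non-archimedean real absolute value on a function field, trivial on $\mathbb C$. Valuations carry the topology of pointwise convergence. We put $|a|_{f_*w}=|a\circ f|_w$, and $|N|_w=\max_{a\in N}|a|_w$ for a finite dimensional space $N$.

A *model* $(Y,D)$ is a smooth projective variety with a reduced simple normal crossing divisor. We require each intersection of components of $D$ to be irreducible or empty. The valuations monomial along $D$ form a cone complex $\Delta(Y,D)$, with one coordinate for each component. We use the following facts (see Jonsson and Mustață[14]).

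(V1) There is a continuous retraction $r$ of the space of valuations onto $\Delta$. It preserves the values of local equations of the components of $D$. The centre of $r(w)$ is a generization of that of $w$, and $|a|_{r(w)}\ge|a|_w$ if $a$ is regular off $D$.

(V2) On each cone, $\log|a|_w$ is piecewise linear. It is convex if $a$ is regular off $D$, and linear if $a$ is a unit there. Finitely many rational functions separate the points of $\Delta$.

(V3) $\Delta$ is the set of valuations of log discrepancy zero for $(Y,D)$.

Let $U(X)$ be the set of valuations centred on a variety $X$. A *completion* of $X$ is a model of $\mathbb C(X)$ with $U(Y\setminus D)=U(X)$. Any two completions are dominated by a third.

Let $\mathcal K\subset\mathbb C(X)$ be a subfield containing $\mathbb C$. By flattening[20], a proper modification of $X$ maps flatly onto an open subset $X_{\mathcal K}$ of a smooth projective variety with function field $\mathcal K$. By flatness, $U(X_{\mathcal K})$ consists exactly of the restrictions of members of $U(X)$, and its divisorial members have divisorial extensions in $U(X)$.

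A valuation induces a finite flag on each finite dimensional space of functions or sections. This gives one more fact.

(V4) If $N$ is a subspace of a finite dimensional module of functions or sections for an algebraic group $G$, then $h\mapsto|h^*N|_w$ takes finitely many values on $G$, each on a constructible set.

*Lemma 1*—Let a linear algebraic group $G$ act on a projective variety birational to $X$, and let $f$ generate a dense subgroup of $G$.

(a) If $f_*U(X)\subset U(X)$, then $U(X)$ is $G$-invariant and $X$ has an equivariant completion.

(b) A divisorial valuation fixed by a power of $f$ is given by a divisor on some equivariant model.

PROOF : (a) Resolve equivariantly and choose a linearized ample bundle. Some power of it has spaces of sections $N_1\subset N_2$ such that

$$U(X)=\{w:|N_1|_w=|N_2|_w\}.$$

Indeed, take a very ample system on a completion and a subsystem cutting out the boundary, and clear denominators. By (V4), the set $\{h\in G:h_*w\in U(X)\}$ is constructible.

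If $w\in U(X)$, this set contains the dense set $\{f^k:k\ge0\}$. If $w\notin U(X)$, it misses the dense set $\{f^{-k}:k\ge0\}$. So $w\in U(X)$ exactly when its general translate is in $U(X)$, which proves invariance.

We may therefore replace $N_1,N_2$ by their $G$-spans. Now resolve equivariantly the map defined by $N_2$ and the zero set of the subsystem $N_1$.

(b) The centre has a finite $G$-orbit. Blow up this orbit, resolve equivariantly, and repeat. The process extracts the divisor by Zariski's lemma (Kollár and Mori[15], Lemma 2.45). ∎

### 2.2. *Results Used from Birational Geometry*

(R1) Let a linear algebraic group act on a model $(Z,\Gamma)$ with $K_Z+\Gamma$ not pseudo-effective. Then there are an equivariant birational contraction $Z\dashrightarrow Z'$ and an equivariant fibration $Z'\to Z_1$ with $\dim Z_1<\dim Z$. The transformed pair $(Z',\Gamma')$ is dlt, and $-(K_{Z'}+\Gamma')$ is ample over $Z_1$. This is the minimal model program with scaling[2,18]. One runs it for a finite subgroup meeting every component of the group; the identity component acts at each step.

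(R2) If $(F,\Gamma)$ is dlt, $\Gamma$ is reduced and $-(K_F+\Gamma)$ is ample, then $F$ is rationally connected[23]. Moreover $\Gamma$ has at most $\dim F$ components, since they have a common point by the connectedness theorem and adjunction[15]. A composite of fibrations with rationally connected general fibres again has such fibres[12].

(R3) The special fibre of a normal crossing degeneration of smooth projective rationally connected varieties has a contractible dual complex[7].

(R4) Suppose $K_Y+D$ is not pseudo-effective for a completion of $X$. Then some completion has a fibration whose general fibre $(F,D_F)$ has positive dimension and satisfies

$$H^0\big(F,\Omega_F^1(\log D_F)^{\otimes m}\otimes A\big)=0 \qquad\ldots(2)$$

for any given line bundle $A$ and all large $m$.

This is Campana's slope rational quotient[4]. It also follows by taking a fibration of least fibre dimension with $K_F+D_F$ not pseudo-effective. Then $T_F(-\log D_F)$ is semistable of positive slope for some movable class, by duality[3] and Campana and Păun[5] (Theorem 1.4).

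(R5) If $P$ is a pseudo-effective line bundle and $H$ is very ample on a smooth projective $F$, then $K_F+(\dim F+2)H+P$ has a nonzero section (Lazarsfeld[16], section 11.2).

(R6) A pseudo-effective divisor has Nakayama's decomposition $P_\sigma+N_\sigma$, where $N_\sigma=\sum\sigma_EE$ (Nakayama[17], Chapter III). Each $\sigma_E$ is homogeneous, subadditive and lower semicontinuous on numerical classes. It vanishes on $P_\sigma$, and on an effective divisor it is at most the multiplicity of $E$. If $p$ is birational and $R$ is effective and exceptional, then $N_\sigma(p^*P+R)=N_\sigma(p^*P)+R$, and this pushes forward to $N_\sigma(P)$.

### 2.3. *Reduction to a Family*

The triples $(X,f,y)$ of Theorem 1 belong to finitely many algebraic families. By noetherian induction it suffices to prove the following statement.

(∗) *Consider such a family over an irreducible base $S$. If the set $\Lambda$ of parameters with $\dim L(y)<\infty$ is Zariski dense, then $\dim L(y)<\infty$ on the geometric generic fibre.*

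Indeed, a linear relation among the generic $y_k$ then bounds $\dim L(y)$ on a dense open subset of $S$.

The geometric generic fibre is defined over a field isomorphic to $\mathbb C$. We shall make finitely many constructions on it. Each spreads out to all fibres when $S$ is replaced by a finite cover of an open subset, and we make these replacements without comment. Models are spread out so that all their strata are smooth over $S$ with irreducible fibres. The set $\Lambda$ remains dense.

First replace $X$ by the closure of $f^n(X)$. Then $f$ is dominant, and $\dim L(y)$ changes by at most $n$. We may assume that $y$ is not constant.

Next let $\mathcal K$ be the algebraic closure of $\mathbb C(y_0,\dots,y_n)$ in $\mathbb C(X)$. Once one $y_k$ is algebraic over its predecessors, so are all later ones. Thus $\mathcal K$ contains every $y_k$, and $f^*\mathcal K\subset\mathcal K$. Replace $X$ by $X_{\mathcal K}$. Now $X$ is smooth and quasi-projective of dimension $\le n$, $f$ is rational with $f_*U(X)\subset U(X)$, and all $y_k$ lie in $\mathcal O(X)$.

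On a fibre over $\Lambda$, put $V=\mathbb C+L(y)$. Let $\mathcal B\subset\mathcal O(X)$ be the integral closure of $\mathbb C[V]$ in $\mathbb C(X)$; its fraction field is $\mathbb C(X)$. The map $f^*$ is bijective on $V$, and hence on the finite extension $\mathbb C(X)$ of $\mathbb C(V)$.

Normalize in $\mathbb C(X)$ the projective variety defined by $V$. Then $f$ acts on the result, preserving an ample bundle and its section $1$. So $f$ generates a dense subgroup of a linear algebraic group $G$ which acts locally finitely on $\mathcal B$, and Lemma 1 applies. The group $G$ depends on the fibre, and we have no bound on its number of components. Since $\Lambda$ is dense, $f$ is birational on the generic fibre also.

*Lemma 2*—Let $(Y,D)$ be a family of models and $h$ a family of birational self-maps. After shrinking $S$, the set $\{(t,t')\in\Delta\times\Delta:h_*t=t'\}$ is a finite union of rational polyhedral cones. It is the same for all fibres, including the generic one.

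PROOF : Choose a model $(Y',D')$ with birational morphisms $p$ and $p'=hp$ to $Y$. Let $D'$ contain the exceptional divisors and both preimages of $D$. By (V3), the set is the image under $(p_*,p'_*)$ of the part of $\Delta(Y',D')$ on which both log discrepancies vanish. These maps and functions are linear on cones. Their coefficients are multiplicities and discrepancies, which are constant in the family. ∎

## 3. VALUATIONS OF BOUNDED PERIOD

### 3.1. *Choice of the Period*

Call a subfield $\mathcal K\subset\mathbb C(X)$ *rigid* if $K_Z+D_Z$ is pseudo-effective for a completion $(Z,D_Z)$ of $X_{\mathcal K}$. This does not depend on the completion. The field of constants is rigid.

*Lemma 3*—After shrinking $S$, there is a family of subfields $\mathcal K_Q$ which on every fibre is the largest rigid subfield.

PROOF : On the generic fibre, apply (R4) repeatedly to obtain a chain $\mathcal K_0\supset\mathcal K_1\supset\cdots$ which starts at the function field of $X$ and ends at a rigid field $\mathcal K_Q$. Pseudo-effectivity is preserved by specialization, so $\mathcal K_Q$ is rigid on every fibre.

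At each step take $A=K_F+(\dim F+2)H$, and fix one $m$ divisible by $n!$ for which (2) holds. By semicontinuity, we may assume that (2) holds for general $F$ at every parameter.

On any fibre, let $\mathcal K\subset\mathcal K_j$ be rigid of transcendence degree $q$. Let $(Y,D)$ be the chosen completion of $X_{\mathcal K_j}$. Pulling back logarithmic $q$-forms gives a nonzero map $P\to\Omega^q_Y(\log D)$ from a pseudo-effective line bundle.

Restrict this map to a very general $F$. The conormal bundle of $F$ is trivial. So if $\mathcal K\not\subset\mathcal K_{j+1}$, we obtain a nonzero map $P|_F\to\Omega^i_F(\log D_F)$ with $1\le i\le n$. By (R5), $P|_F^{\otimes m/i}\otimes A$ has a nonzero section, contrary to (2). Hence $\mathcal K\subset\mathcal K_{j+1}$, and induction gives $\mathcal K\subset\mathcal K_Q$. ∎

Over $\Lambda$ the map $f$ preserves $U(X)$, and hence $\mathcal K_Q$. By density, $f$ induces a birational map on the generic $X_{\mathcal K_Q}$ as well. Fix a family of completions $(Q,D_Q)$ of $X_{\mathcal K_Q}$ and apply Lemma 2.

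Some components of $D_Q$ may have a periodic orbit contained in $\Delta(Q,D_Q)$. These components and their periods are the same on all fibres. Let $M$ be a common multiple of $n!$ and these periods, and put $g=f^M$.

### 3.2. *Functions with Bounded Poles*

Fix a fibre over $\Lambda$. Call $\mathcal K=\mathbb C(Z)$ *admissible* if $Z$ is a projective $G$-variety and $X\dashrightarrow Z$ is an equivariant fibration whose compactified general fibre is rationally connected.

*Lemma 4*—Let $\mathcal K$ be admissible.

(a) A $g$-fixed divisorial valuation $v$ of $\mathcal K$ extends to a $g$-fixed divisorial valuation of $\mathbb C(X)$.

(b) Let $w$ be divisorial on $\mathbb C(X)$, and let $e_1,\dots,e_s$ be linearly independent over $\mathcal K$. Then $|\sum a_je_j|_w$ and $\max_j|a_j|_w$ are equivalent norms on $\mathcal K^s$.

PROOF : (a) By Lemma 1, choose smooth equivariant models $Y\to Z$ on which $v$ is a divisor $E$ with normal crossing preimage. The strata of the preimage which dominate $E$ form a dual complex. It is the quotient, by a finite Galois group, of the dual complex over the geometric generic point of $E$. By (R3) it has the rational homology of a point. The Lefschetz trace formula gives a $g$-invariant stratum. Blowing it up gives the required valuation.

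(b) Norms on a finite dimensional space over a complete field are equivalent. So it suffices to show that $\mathbb C(X)\otimes_{\mathcal K}\widehat{\mathcal K}$ injects into the completion of $\mathbb C(X)$. This is clear if $w$ is trivial on $\mathcal K$.

Otherwise there is a transcendence basis $x$ of $\mathbb C(X)/\mathcal K$ whose residues are algebraically independent over the residue field of $\mathcal K$. The map is then injective on $\widehat{\mathcal K}[x]$. The tensor product is a domain algebraic over this subring, so the map is injective on the whole. ∎

*Proposition 1*—The following space is finite dimensional:

$$L=\{P\in\mathcal O(X):|P|_w\le|V|_w\ \text{ for every $g$-fixed divisorial } w\}.$$

PROOF : Suppose that it is not. Choose an admissible $\mathcal K$ of least transcendence degree such that $\mathcal KL$ is finite dimensional over $\mathcal K$. The field $\mathbb C(X)$ is one candidate, and $\mathcal K\neq\mathbb C$.

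Take a basis $e_j$ of $\mathcal KL$. Let $L'\subset\mathcal K$ be the $\mathbb C$-span of the coefficients of all $P\in L$. It is infinite dimensional. Its elements are regular on one dense open subset of $Z$, over which the $e_j$ restrict to independent functions on the fibres.

Call a divisorial valuation of $\mathcal K$ *unbounded* if it is unbounded on $L'$. By Lemma 4(b), this means that one, or equivalently every, divisorial extension is unbounded on $L$. Since $L$ is $f$-stable, $f$ permutes the unbounded valuations. None lies in $U(X_{\mathcal K})$. By Lemma 4(a) and the definition of $L$,

$$\text{no unbounded valuation is fixed by } g. \qquad\ldots(3)$$

Take an equivariant completion $(Z,D_Z)$ of $X_{\mathcal K}$. Let $\Gamma\le D_Z$ be the sum of the unbounded components.

*Case (i): $K_Z+\Gamma$ is not pseudo-effective.* Apply (R1). By (R2), at most $n$ components of $\Gamma'$ dominate $Z_1$. Each is fixed by $f^{n!}$, so by (3) there are none.

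Thus $L'$ lies in the space of sections of one divisor on the generic fibre of $Z'\to Z_1$. Consequently $L'$, and with it $L$, spans a finite dimensional space over $\mathbb C(Z_1)$. This field is admissible by (R2), contrary to the minimality of $\mathcal K$.

*Case (ii): $K_Z+\Gamma$ is pseudo-effective.* Then $\mathcal K$ is rigid, so $L'\subset\mathcal K_Q$ by Lemma 3.

The polar divisors on $Q$ of the elements of $L'$ are supported on one divisor, and their degrees are unbounded. Divide them by their degrees and pass to a limit. We obtain an effective real divisor $\Phi\ne0$, along each component of which $L'$ is unbounded. These components belong to $D_Q$.

A polar divisor is linearly equivalent to a divisor with no common component. Hence $N_\sigma(\Phi)=0$ by lower semicontinuity.

Write $K_Q+D_Q=P_\sigma+N_\sigma$. Suppose $\varepsilon\Phi\le N_\sigma$ for some $\varepsilon>0$. Applying subadditivity to

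$$K_Q+D_Q=P_\sigma+\varepsilon\Phi+(N_\sigma-\varepsilon\Phi)$$

would give $N_\sigma\le N_\sigma-\varepsilon\Phi$, which is false. So some component $E$ of $\Phi$ does not occur in $N_\sigma$.

Let $(Q',D')$ be any other completion of $X_{\mathcal K_Q}$. Apply (R6) on a completion dominating both. It shows that the log discrepancy of $E$ for $(Q',D')$ is at most $\sigma_E(K_Q+D_Q)=0$. Thus $E\in\Delta(Q',D')$. Since $f$ carries completions to completions, the whole orbit of $E$ lies in $\Delta(Q,D_Q)$.

The points of this complex are separated by finitely many quotients of elements of $\mathcal B$. Extend $E$ to $\mathbb C(X)$ and apply (V4). These functions take finitely many values along the orbit, so the orbit is finite. By the choice of $M$, $g$ fixes $E$. The restriction of $E$ to $\mathcal K$ is unbounded on $L'$, hence nontrivial and divisorial. This contradicts (3). ∎

## 4. FIXED VALUATIONS ON ONE MODEL

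Choose a family of models $(Y^b,D^b)$ dominating a completion of $X$. Let $D^b$ contain the preimage of the boundary, and the zeros and poles of $y_k$ for $k<(n+1)M$. Write $\Delta^b=\Delta(Y^b,D^b)$. We shall show that the fixed valuations in $\Delta^b$ already control the poles.

### 4.1. *A Flow of Valuations*

*Lemma 5*—Let $w_0\notin\Delta^b$, and let $u_1,\dots,u_s$ be units off $D^b$. There are numbers $0\le t_0<t_2<1$ and a continuous map $(w,t)\mapsto w^t$, defined for $w$ near $w_0$ and $0\le t\le t_2$, such that $w^0=w$ and

(a) $|a|_{w^t}\ge|a|_w$ whenever $a$ is regular off $D^b$,

(b) $w_0^t=w_0$ exactly when $t\le t_0$,

(c) $|u_j|_{w^t}=|u_j|_w$ for all $j$; and if $a$ is a polynomial in those $u_j$ with $|u_j|_w\le1$, then $|a|_{w^t}<1$ exactly when $|a|_w<1$.

PROOF : Let $z_1,\dots,z_p$ define the components of $D^b$ through the centre of $w_0$. We first find a logarithmic derivation $\partial$ and a function $a$, both regular at the centre, with $|\partial a|_{w_0}>|a|_{w_0}$.

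If the centre has codimension greater than $p$, take a further regular parameter $a=z_{p+1}$ and put $\partial=\partial/\partial z_{p+1}$. Otherwise one of the operators $z_j\partial/\partial z_j$ serves. For polynomials in these operators isolate any term of the expansion of a function, modulo any given power of the maximal ideal. If none of them increased absolute values, $w_0$ would be monomial.

Take an affine neighbourhood $\operatorname{Spec}R$ of the centre on which $\partial$ and $a$ are regular and $D^b$ has an equation $z$. For $c\in R[1/z]$ put

$$|c|_{w^t}=\sup_{j\ge0}|\partial^jc|_w\,t^j. \qquad\ldots(4)$$

Choose $t_2<1$ with $t_2|\partial a|_{w_0}>|a|_{w_0}$. Fix generators of $R$. There is $e$ such that $\partial$ raises degrees in these generators by at most $e$, and $\partial^ju/u\in R$ has degree at most $ej$ for $u=z,u_1,\dots,u_s$. Restrict $w$ so that the generators have absolute value less than $1+\eta$, where $(1+\eta)^et_2<1$.

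The terms in (4) then tend to zero, locally uniformly in $(w,t)$. So (4) is the Gauss norm of $\exp(T\partial)c$ on $|T|\le t$. It is a valuation and depends continuously on $(w,t)$.

The term $j=0$ gives (a). Monotonicity in $t$ and the choice of $t_2$ give (b). Finally, $u_j^{-1}\exp(T\partial)u_j-1$ has Gauss norm less than $1$, which gives (c). ∎

### 4.2. *Moving a Fixed Valuation*

*Proposition 2*—On a fibre over $\Lambda$, let $P\in\mathcal O(X)$. If $|P|_v>|y|_v$ for some $g$-fixed divisorial $v$, then $|P|_w>|y|_w$ for some $g$-fixed $w\in\Delta^b$.

PROOF : For $0\le i<M$, let $V_i$ be the span of the functions $y_i\circ g^k$, $k\ge0$. By Lemma 1 and equivariant resolution, there is a model $(Y,D)$ on which $g$ acts, with the following properties:

- the functions in $\mathcal O(X)$ are regular off $D$;
- $v$ is given by a component of $D$;
- each $V_i$ generates the invertible sheaf of a divisor supported on $D$.

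The map $g$ acts on $\Delta=\Delta(Y,D)$ by permuting coordinates. Choose a finite set $\mathcal S\subset\mathcal B\setminus\{0\}$ which separates the points of $\Delta$.

Consider the $g$-fixed $w\in\Delta$ such that

$$|y_i|_w=|y_i|_v\ \ (i<M),\qquad |a|_w\ge|a|_v\ \ (a\in\mathcal S\cup\{P\}). \qquad\ldots(5)$$

On this set the elements of $\mathcal S$ are bounded, being integral over $\mathbb C[V]$. The map $w\mapsto(\log|a|_w)_{a\in\mathcal S}$ is continuous, homogeneous and injective on $\Delta$, hence proper. So the set is compact. Choose $w_0$ in it which maximizes $\prod_{a\in\mathcal S}|a|_w$. It suffices to show that $w_0\in\Delta^b$. Suppose that it is not.

*An invariant set determined by few iterates.* The systems $V_i$ give an equivariant morphism $\pi$ from $Y$ to a product of projective spaces. Let $\mathcal T$ be the set of valuations with the same values $|V_i|$ as $w_0$ and the same centre on that product. It is $g$-invariant.

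Since $w_0$ is fixed, $|y_i|_{w_0}=|V_i|_{w_0}$. So $w_0$ has a centre $\mathfrak p$ on the finitely generated ring $R_\infty=\bigcup_mR_m$, where

$$R_m=\mathbb C\big[(y_i\circ g^k)/y_i:\ i<M,\ 0\le k\le m\big].$$

Let $\kappa_m$ be the fraction field of $R_m/(\mathfrak p\cap R_m)$. The map $g$ acts on the residue field of $w_0$, and $\kappa_{m+1}=\kappa_1\cdot g^*\kappa_m$. So once one extension $\kappa_{m+1}/\kappa_m$ is algebraic, all later ones are. Hence $R_\infty/\mathfrak p$ is algebraic over $\kappa_n$. We claim that for $w$ near $w_0$,

$$|y_i|_w=|y_i|_{w_0}\ (i<M)\ \text{ and }\ w\text{ has centre }\mathfrak p\cap R_n\text{ on }R_n\quad\Longrightarrow\quad w\in\mathcal T. \qquad\ldots(6)$$

Each generator $b$ of $R_\infty$ satisfies a relation $\sum c_jb^j\in\mathfrak p$, with $c_j\in R_n$ and leading coefficient outside $\mathfrak p$. Near $w_0$, these sums and a finite set of generators of $\mathfrak p$ have absolute value less than $1$. The hypothesis of (6) then forces $|b|_w\le1$.

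So $w$ has a centre on $R_\infty$ which contains $\mathfrak p$ and has the same contraction to $R_n$. By algebraicity this centre is $\mathfrak p$. This proves (6).

*A polyhedron without fixed points.* Put

$$A=\{w\in\mathcal T\cap\Delta:\ |a\circ g^k|_w\ge|a|_{w_0}\ \text{ for }a\in\mathcal S\cup\{P\},\ k\ge0\}.$$

This set is $g$-invariant. Only finitely many inequalities occur, since $g$ has finite order on $\Delta$.

The centre on $Y$ of a point of $\Delta$ near $w_0$ is a specialization of the centre of $w_0$, and it depends only on the open cone containing the point. So near $w_0$ the condition on centres selects a subcomplex, and $A$ is a closed polyhedron there.

For small $\varepsilon$, the set $A_\varepsilon=\{w\in A:\|w-w_0\|_\infty\le\varepsilon\}$ is therefore a cone with vertex $w_0$ over a compact $g$-invariant polyhedron $\Sigma_\varepsilon$. A fixed point of $\Sigma_\varepsilon$ would satisfy (5) and give a larger product than $w_0$. So $g$ has no fixed point on $\Sigma_\varepsilon$.

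*The polyhedron is contractible.* Apply Lemma 5 to the functions $y_i$ $(i<M)$ and the generators of $R_n$, which are units off $D^b$. Put $h_t(w)=r(w^t)$, where $r$ is the retraction onto $\Delta$.

Choose $t_1>t_0$ close to $t_0$, and then $\delta<\varepsilon$ small. By continuity, for $w\in A_\delta$ and $0\le t\le t_1$, the valuation $w^t$ lies in the neighbourhood of (6), and $h_t(w)$ is within $\varepsilon$ of $w_0$.

By Lemma 5(c) and (6), $w^t\in\mathcal T$. The retraction preserves each $|V_i|$. The image under $\pi$ of the centre of $h_t(w)$ is a generization of $\mathfrak p$ by (V1). It is also a specialization of $\mathfrak p$, because $h_t(w)$ is near $w_0$ in $\Delta$. Thus $h_t(w)\in\mathcal T$.

Neither the flow nor $r$ decreases absolute values on $\mathcal O(X)$. It follows that $h_t(w)\in A_\varepsilon$. It also follows, since $\mathcal S$ separates points, that $h_t(w)=w_0$ implies $w=w_0$.

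Moreover $h_{t_1}(w_0)\ne w_0$. Otherwise $w_0^{t_1}$ and $w_0$ would agree on $\mathcal O(X)$, and hence on its fraction field $\mathbb C(X)$, contrary to Lemma 5(b). In particular $\Sigma_\varepsilon$ is not empty.

The inclusion $\Sigma_\delta\subset A_\varepsilon\setminus\{w_0\}$ is a homotopy equivalence. Within that punctured cone it is homotopic to $h_{t_1}$, which extends over the cone $A_\delta$. Hence $\Sigma_\varepsilon$ is contractible. The Lefschetz theorem now gives a fixed point of $g$ on $\Sigma_\varepsilon$, a contradiction. ∎

## 5. THE DIMENSION OF THE INDUCED LINEAR SPACE

PROOF OF THEOREM 1 : We prove (∗). By Lemma 2, the $g$-fixed part of $\Delta^b$ is the same finite union of rational cones on all fibres. After a toroidal blow-up of the family $Y^b$, these cones are generated by the valuations of boundary components $E_1,\dots,E_s$.

Let $F$ be the sum of the remaining components which lie outside $X$, and put

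$$H=-\sum_j\operatorname{ord}_{E_j}(y)\,E_j .$$

All constructions on the family are now finished. Choose one $\lambda\in\Lambda$.

On the fibre at $\lambda$, let $P\in H^0(H+cF)$ for some $c\ge0$. Then $P\in\mathcal O(X)$, and $|P|\le|y|$ at every $E_j$. By convexity (V2), this inequality holds at every $g$-fixed point of $\Delta^b$. By Proposition 2 it holds at every $g$-fixed divisorial valuation. So $P$ belongs to the space $L$ of Proposition 1.

Semicontinuity now gives, for the geometric generic point $\eta$,

$$h^0(Y^b_\eta,H+cF)\le h^0(Y^b_\lambda,H+cF)\le\dim L<\infty\qquad\text{for all }c\ge0 .$$

Thus $\bigcup_cH^0(Y^b_\eta,H+cF)$ is finite dimensional. It contains every $y\circ g^k$, because these functions are regular on $X_\eta$ and $g$ fixes each $E_j$. Therefore the generic $y_k$ satisfy a nontrivial linear relation, and $L(y)$ is finite dimensional. ∎

Consequences of the theorem, in characteristic zero :

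(a) In a baric algebra of dimension $n+1$, each finite dimensional cyclic space $L(x_i)$ has dimension at most $C(n,2)$. This holds whether or not the other cyclic spaces are finite dimensional. If squaring is linearizable, then the sum of the cyclic spaces and the constants has dimension at most $nC(n,2)+1$.

(b) Squaring is linearizable exactly when the first $C(n,2)+1$ iterates of each coordinate are linearly dependent. So for a fixed weight function, linearizability is defined by finitely many polynomial equations in the multiplication constants.

(c) Let a polynomial map of $\mathbb A^n$ have degree at most $d$. If the degrees of its iterates are bounded, they are bounded by $d^{\,C(n,d)-1}$.

(d) Let $X$ be any irreducible affine variety over an algebraically closed field. The locally finite elements form closed subsets of the ind-varieties $\operatorname{End}(X)$ and $\operatorname{Aut}(X)$, since in each degree they are defined by rank conditions. The unipotent automorphisms also form a closed subset, defined in each degree by $(f^*-1)^{C}x_i=0$ for a suitable $C$ and all $i$.

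## 6. FURTHER EXTENSIONS

(i) The proof uses a noetherian induction and an unspecified point of $\Lambda$, so it gives no value for $C(n,d)$. It would be of interest to compare the least possible $C(n,2)$ with Abraham's numbers for genetic algebras.

(ii) Example (1) shows that Theorem 1 does not extend to rational transformations. The proof needs every $y_k$ to be regular on the same variety $X$.

(iii) Characteristic zero is used in section 2.2, in resolution of singularities, and in the exponential series of Lemma 5. The case of positive characteristic is not treated here.
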